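# Minimax Estimation of Gaussian Graphical Models from Replicates with Unequal Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a Gaussian graphical model when each variable of each subject is measured a fixed number $r$ of times. The errors are independent and Gaussian, and every subject and variable has its own unknown error variance. Suppose that the precision matrix has bounded absolute row sums, that the $d\ge3$ true variables have bounded variances, and that an unknown $m$ of the $n$ subjects have bounded error variances. We show that the minimax error in the entrywise maximum norm has order $\min\{1,\sqrt{(A+\log d)/m}\}$, where $A$ equals $(n/m)^{1/3}$, $(n/m)^{1/7}$, $\sqrt{\log(en/m)}$ and $1$ for $r=2$, $r=3$, $r=4$ and $r\ge5$, respectively. The one exception is $r=2$ with $n/m<\log^4d$, where our bounds differ by a factor of order at most $\sqrt{\log\log d}$. The same bounds describe the edge strength needed to recover the graph. With five replicates, one explicit estimator attains the known-variance minimax error, up to a constant, for every array of error variances. With four or fewer, no estimator does.

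## 1 Introduction

Conditional independence graphs are a standard summary of how many measured quantities, such as gene expression levels, relate to one another. For Gaussian variables, the graph is the pattern of non-zero entries of the precision matrix [11]. When the dimension $d$ is large relative to the sample size $n$, regularized methods such as CLIME [3] and BAGUS [9] estimate these entries with error of order $\sqrt{\log d/n}$ under suitable conditions.

Measurement error alters the precision matrix and therefore calls for a correction. If the error covariance is known, it can be subtracted from the sample covariance before regularizing [8, 14]. Byrd, Nghiem and McGee [2] instead alternate BAGUS with imputation of the true values, building on [12]. If the error variances are unknown and there are no replicates, the graph is in general not identified [10, 18]. These works give all subjects the same error distribution. In the microarray analysis of [2], repeated probes yield a separate error variance for each patient and gene. The variances are then averaged over patients, and genes with a large average are discarded. We ask how far this homogeneity assumption can be removed.

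Unequal unknown variances are a classical nuisance, both for a common mean [15] and for a variance component [16]. The closest minimax results concern a common mean with one observation per source, a problem studied in [4]. Liang and Yuan [13] proved lower bounds in the subset-of-signals model, where only $m$ of the $n$ variances are bounded. Compton and Valiant [5] matched these bounds up to logarithmic factors, and showed that in two dimensions the known-variance accuracy can nearly be reached. Higher dimensions are treated in [7]. For graphical models, [19] studies uneven pairwise sample sizes when it is known which entries were observed. To our knowledge, no minimax rate is available for a precision matrix when the quality of each measurement is unknown.

We determine this rate up to constants for Gaussian errors and precision matrices with bounded row sums and bounded marginal variances, apart from a $\sqrt{\log\log d}$ factor in one regime with two replicates. In fixed dimension, ignorance of the error variances costs a power of $n/m$ with two or three replicates, a factor $\log^{1/4}(en/m)$ with four, and only a constant with five. The lower bounds hold for all procedures, and so limit every extension of the method in [2] to unequal errors.

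Several of our tools have precedents. The lower bounds for two and three replicates use a two-point mixture of variances, as in [4, 13], while four replicates require a mixture spread over many scales. The estimator combines Gaussian integration by parts [17] with windows at many scales, an idea also present in [5]. It screens subjects in the spirit of the filters of robust statistics [6], and ends with a variant of CLIME.

## 2 Unequally Contaminated Gaussian Graphical Models

Let $x_i=(x_{i1},\ldots,x_{id})$, $i=1,\ldots,n$, be independent $N_d(0,\Sigma)$ vectors, and write $\Omega=\Sigma^{-1}=(\omega_{jk})$. The graph joins $j\neq k$ when $\omega_{jk}\ne0$. We observe
$$
w_{ijl}=x_{ij}+u_{ijl},\qquad u_{ijl}\sim N(0,rv_{ij}),\qquad l=1,\ldots,r,
$$
with errors independent of one another and of the $x_i$. Thus $v_{ij}\geq0$ is the error variance of a replicate mean. The array $V=(v_{ij})$ is fixed and unknown. In the model of [2], all rows of $V$ are equal.

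Multiplying each vector of replicates by an orthogonal matrix with first row $r^{-1/2}(1,\ldots,1)$, and dividing by $\sqrt r$, gives the equivalent data
$$
y_{ij}=x_{ij}e_1+\sqrt{v_{ij}}\,z_{ij},\qquad z_{ij}\sim N_r(0,I).
$$
The first coordinate $y_{ij1}$ is the replicate mean. We call the other coordinates contrasts.

Pooling the variances is inadequate here. Even if their average is known exactly, the corrected moment $n^{-1}\sum_i(y_{ij1}^2-v_{ij})$ has variance $2n^{-2}\sum_i(\Sigma_{jj}+v_{ij})^2$, which one subject can make arbitrarily large.

Throughout, $d\ge3$ and $M\ge4$. Let $\mathcal G$ be the set of positive definite $\Omega$ with
$$
\max_j\sum_k|\omega_{jk}|\le M,\qquad \max_j\Sigma_{jj}\le M.
$$
For a collection $\mathcal V$ of variance arrays, let $\varepsilon(\mathcal V)$ be the infimum of all $\varepsilon$ for which some estimator, possibly randomized, satisfies
$$
P\big(\|\hat\Omega-\Omega\|_{\max}\le\varepsilon\big)\ge0.9\quad\text{for all }\Omega\in\mathcal G,\ V\in\mathcal V.
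$$
Here $\|\cdot\|_{\max}$ is the largest absolute entry. In particular, $\varepsilon(\{V\})$ is the minimax error when $V$ is known. A subject $i$ is *reliable* if $v_{ij}\le1$ for all $j$, and $\mathcal V_m$ is the collection of arrays with at least $m$ reliable subjects. The positive constants $c$ and $C$ depend only on $r$ and $M$, and may change between appearances.

## 3 The Windowed Replicate Estimator

### 3.1 The Moment Equations

Let $r\ge2$. For $y\in\mathbb R^r$ and a scale $s\ge1$, define the window $\chi_s=\exp\{-|y|^2/(2s)\}$. Given a finite measure $\nu$ on $[1,\infty)$, put
$$
a(y)=\int(y_1^2-y_2^2)\chi_s\,d\nu(s),\qquad
b(y)=\int\Big(1-\frac{y_1^2}s\Big)\Big(1-\frac{y_2^2}s\Big)\chi_s\,d\nu(s),
$$
$$
f(y)=\int y_1\chi_s\,d\nu(s),\quad
g(y)=\int\frac{y_1}s\Big(1-\frac{y_2^2}s\Big)\chi_s\,d\nu(s),\quad
p_l(y)=\int\Big(1-\frac{y_l^2}s\Big)\chi_s\,d\nu(s).
$$
The windows suppress large observations. Nevertheless, Lemma 1 in the Appendix shows that for every $V$ and all $j\ne k$,
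$$
E\,a(y_{ij})=\Sigma_{jj}\,E\,b(y_{ij}),\tag{1}
$$
$$
E\big[\{f(y_{ij})+\Sigma_{jj}g(y_{ij})\}f(y_{ik})\big]=\Sigma_{jk}\,E\big[p_2(y_{ij})p_1(y_{ik})\big].\tag{2}
$$

### 3.2 The Full Estimator

Write $[\,\cdot\,]_M$ for truncation to $[-M,M]$, and read a ratio with denominator zero as zero. With subject weights $\pi_i\in[0,1]$, set
$$
\hat\Sigma_{jj}=\left[\frac{\sum_i\pi_ia(y_{ij})}{\sum_i\pi_ib(y_{ij})}\right]_M,\tag{3}
$$
and for $j<k$ set
$$
\hat\Sigma_{jk}=\hat\Sigma_{kj}=\left[\frac{\sum_if(y_{ij})f(y_{ik})}{\sum_ip_2(y_{ij})p_1(y_{ik})}\right]_M+\hat\Sigma_{jj}\left[\frac{\sum_ig(y_{ij})f(y_{ik})}{\sum_ip_2(y_{ij})p_1(y_{ik})}\right]_M.\tag{4}
$$
Section 4 specifies the weights and the measures, which differ between (3) and (4).

Let $\hat\Omega$ minimize $\|\hat\Sigma\hat\Omega-I\|_{\max}$ over symmetric matrices with absolute row sums at most $M$. This is a linear program. Since $\Omega$ is feasible, $\|\hat\Sigma\hat\Omega-I\|_{\max}\le M\|\hat\Sigma-\Sigma\|_{\max}$, and hence $\|\Sigma\hat\Omega-I\|_{\max}\le2M\|\hat\Sigma-\Sigma\|_{\max}$. Multiplying by $\Omega$ gives, as in [3],
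$$
\|\hat\Omega-\Omega\|_{\max}\le2M^2\|\hat\Sigma-\Sigma\|_{\max}.\tag{5}
$$
If $\|\hat\Omega-\Omega\|_{\max}\le\varepsilon$, then selecting the pairs with $|\hat\omega_{jk}|>\varepsilon$ recovers any graph whose edges all have $|\omega_{jk}|>2\varepsilon$.

### 3.3 Lower Bounds and Optimality

For $\lambda\ge1$, define $A_r(\lambda)$ by the table below, and put
$$
R=\min\left\{1,\sqrt{\frac{A_r(n/m)+\log d}{m}}\right\}.
$$

| Replicates $r$ | $A_r(\lambda)$ | Condition for $R\to0$ as $n\to\infty$ with $d$ fixed |
|---|---|---|
| $1$ | $\infty$ | never |
| $2$ | $\lambda^{1/3}$ | $m\gg n^{1/4}$ |
| $3$ | $\lambda^{1/7}$ | $m\gg n^{1/8}$ |
| $4$ | $\sqrt{\log(e\lambda)}$ | $m\gg\sqrt{\log n}$ |
| $\ge5$ | $1$ | $m\to\infty$ |

**Theorem 1.** *For all $r\ge1$ and $1\le m\le n$, we have $\varepsilon(\mathcal V_m)\ge cR$. Moreover, no procedure recovers the graph with probability at least $0.9$ for all $V\in\mathcal V_m$ and all $\Omega\in\mathcal G$ that have at most three edges, each with $|\omega_{jk}|\ge cR$.*

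**Theorem 2.** *Suppose that $r\ge3$, or that $r=2$ and $n/m\ge\log^4d$. Then $\varepsilon(\mathcal V_m)\le CR$. For $r=2$ and $n/m<\log^4d$, we have $\varepsilon(\mathcal V_m)\le CR\sqrt{1+\log\log d}$. The windowed estimator attains these bounds, using $m$ as an input when $r\le4$.*

The role of four replicates has an informal explanation. Changing one marginal variance can create an edge. A subject with error variance $v$ carries information of order $v^{-2}$ about that change. With probability of order $v^{-r/2}$, all of its replicates fall in a bounded interval and it resembles a reliable subject. When $r<4$, noisy subjects can therefore mask the reliable ones while revealing little themselves. When $r=4$ the exponents tie, but the masking can still be accumulated over about $\log(n/m)$ scales.

The next result needs no reliable subjects. For $j\le k$, define the effective sample size
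$$
n_{jk}=\sum_{i=1}^n\frac1{(1+v_{ij})(1+v_{ik})}.
$$
Order these numbers as $n_{(1)}\le n_{(2)}\le\cdots$, and put
$$
\psi(V)=\min\left\{1,\ \max_h\sqrt{\frac{\log(1+h)}{n_{(h)}}}\right\}.
$$

**Theorem 3.**

*(a) For every $r\ge1$ and every $V$, we have $c\,\psi(V)\le\varepsilon(\{V\})\le C\psi(V)$.*

*(b) If $r\ge5$, the windowed estimator uses no knowledge of $V$ and satisfies $\|\hat\Omega-\Omega\|_{\max}\le C\psi(V)$ with probability at least $0.9$, for every $V$ and every $\Omega\in\mathcal G$.*

*(c) If $r\le4$, no estimator has the property in (b) with a constant independent of $n$, even when $d=3$.*

Thus five is the least number of replicates that always substitutes for known variances. For the worst case over $\mathcal V_m$ with $d\ge n$, Theorems 1 and 2 show that four already suffice and that three in general do not. All proofs are in the Appendix.

## 4 Computation for the Windowed Replicate Estimator

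### 4.1 Choosing the Scales

Let $\delta_s$ be the unit mass at $s$. For $A,T\ge1$, define
$$
\nu_{A,T}=\delta_1+A^{-1}s^{-r/2-1}\,\mathbf 1\{1\le s\le2T\}\,ds.
$$
We use the following measures on $[1,\infty)$.

| Estimate | Replicates | Measure $\nu$ |
|---|---|---|
| (3) | $r\ge5$ | $s^{-3}ds$, with all $\pi_i=1$ |
| (3) | $2\le r\le4$ | $\nu_{A,T}$ with $A=A_r(\lambda)$, $T=(\lambda/A)^{2/r}$ |
| (4) | $r\ge3$ | $s^{-2}ds$ |
| (4) | $r=2$ | $\nu_{A,T}$ with $A=\sqrt{\log(en/m)}$, $T=n/m$ |

This completes the definition for $r\ge5$. For $r\le4$, unit weights with $\lambda=n/m$ would give a bound containing the product $A_r\log d$. The screening step below turns this product into a sum.

### 4.2 Screening the Subjects

Let $2\le r\le4$. The idea is that a variable which is noisy for most subjects can be used to downweight those subjects for the remaining variables. Put
$$
s_0=(n/m)^{1/20},\qquad s_{t+1}=s_t^{19/20},\qquad\lambda_t=s_t^{20}.
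$$
Fix an absolute constant $s_*$ with $\sum_{l\ge0}s_*^{-(20/19)^l}\le1/300$, and let $K$ be the first $t$ with $s_t<s_*$. Then
$$
\sum_{t<K}1/s_t\le1/300.\tag{6}
$$
Begin with $\pi_i^0=1$ and all variables unused. In round $t$, write $\xi_{ij}=\exp\{-y_{ij2}^2/(2s_t)\}$. For $t=0,\ldots,K-1$, do the following.

1. Form a pilot sample $P_t$ by including each subject independently with probability $1/s_t$. For each unused $j$, compute $\hat Z_j=s_t\sum_{i\in P_t}\pi_i^t\xi_{ij}$.
2. If no unused $j$ has $\hat Z_j\le m\lambda_{t+1}/4$, set $\tau=t$ and leave the loop.
3. Otherwise take the first such $j$. Estimate $\Sigma_{jj}$ by (3), with weights $\pi_i^t\mathbf 1\{i\notin P_t\}$ and the measure in the table for $\lambda=\lambda_t$.
4. Mark this $j$ as used, and set $\pi_i^{t+1}=\pi_i^t\mathbf 1\{i\notin P_t\}\xi_{ij}$.

If step 2 never ends the loop, set $\tau=K$. Finally, estimate $\Sigma_{jj}$ for every unused $j$ by (3), with weights $\pi_i^\tau$ and the single scale $\nu=\delta_{s_\tau}$.

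## 5 Conclusion

Under Gaussian errors and over the class $\mathcal G$, the assumption of equal error variances across subjects can be dropped at constant cost once each variable is measured five times. With fewer replicates there is an unavoidable loss, which appears even in graphs with three edges.

Some questions remain. For two replicates and $n/m<\log^4d$, our bounds leave a factor of order $\sqrt{\log\log d}$. For $r\le4$, the estimator takes $m$ as an input. Finally, (1) and (2) rely on Gaussian replicates that share a variance, and we have not studied other error distributions.

## 6 Appendix

### 6.1 Proofs of the Upper Bounds

Write $\bar\nu(v)=\nu([v,\infty))$.

**Lemma 1.** *Let $y=y_{ij}$ and $y'=y_{ik}$, $j\neq k$, have error variances $v$ and $v'$. Then (1) and (2) hold, and*
$$
Eb(y)\ge c\int(1+v/s)^{-(r+4)/2}d\nu(s)\ge c\bar\nu(v),\qquad E[p_2(y)p_1(y')]\ge c\bar\nu(v)\bar\nu(v').
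$$
*Also, $|E[f(y)f(y')]|$ and $|E[g(y)f(y')]|$ are at most $M\,E[p_2(y)p_1(y')]$.*

*Proof.* If $Y\sim N(0,\sigma^2)$, the expectations of $e^{-Y^2/(2s)}$ multiplied by $1$, $Y^2$ and $1-Y^2/s$ are
$$
(1+\sigma^2/s)^{-1/2},\qquad\sigma^2(1+\sigma^2/s)^{-3/2},\qquad(1+\sigma^2/s)^{-3/2}.
$$
Put $\gamma=1+v/s$ and $\alpha=\gamma+\Sigma_{jj}/s$, so that $1\le\gamma\le\alpha\le(1+M)\gamma$. The integrand of $b$ has mean $\alpha^{-3/2}\gamma^{-(r+1)/2}$, and the integrand of $a$ has mean
$$
\alpha^{-1/2}\gamma^{-(r-1)/2}\Big(\frac{\Sigma_{jj}+v}\alpha-\frac v\gamma\Big)=\Sigma_{jj}\,\alpha^{-3/2}\gamma^{-(r+1)/2}.
$$
Integration over $s$ proves (1) and the bound for $b$.

Define $\gamma'$ and $\alpha'$ in the same way for $y'$ at scale $s'$. Put $D=\alpha\alpha'-\Sigma_{jk}^2/(ss')$, which lies in $(0,\alpha\alpha']$, and $\chi=\exp\{-y_1^2/(2s)-y_1'^2/(2s')\}$. Completing the square gives
$$
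E[y_1y_1'\chi]=\Sigma_{jk}D^{-3/2},\qquad E[(1-y_1'^2/s')\chi]=\alpha D^{-3/2}.
$$
Let $Q=D^{-3/2}\gamma^{-(r+1)/2}\gamma'^{-(r-1)/2}$. After including the independent contrasts, the integrands of $f(y)f(y')$, $g(y)f(y')$ and $p_2(y)p_1(y')$ have means
$$
\Sigma_{jk}\gamma Q,\qquad\Sigma_{jk}Q/s,\qquad\alpha Q.
$$
Now (2) follows from $\gamma+\Sigma_{jj}/s=\alpha$. The last assertion follows from $\max(\gamma,1/s)\le\alpha$ and $|\Sigma_{jk}|\le M$. Finally, $\alpha Q$ is positive, and it is at least $c$ when $s\ge v$ and $s'\ge v'$. ∎

For $\kappa\in\{1,2\}$, define
$$
H_\kappa(y)=\int s^{\kappa/2}e^{-|y|^2/(4s)}d\nu(s).
$$
Since $s\geq1$, we have $|a|,|b|\le CH_2$ and $|f|,|g|,|p_l|\le CH_1$.

**Lemma 2.** *Take any measure in the table of Section 4.1, with $\kappa=2$ for (3) and $\kappa=1$ for (4). Then $H_\kappa\le C$. For $z\sim N_r(0,I)$, every $x\in\mathbb R$ and every $v\geq0$,*
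$$
EH_\kappa(xe_1+\sqrt vz)^2\le C(1+v)^{-\min(\kappa,\,r/2)}.
$$

*Proof.* If $r>2\kappa$, the measure is $s^{-\kappa-1}ds$, and rescaling $s$ gives $H_\kappa(y)\le C\min(1,|y|^{-\kappa})$. The claim follows because $\sup_xE|xe_1+z|^{-2\kappa}<\infty$ when $r>2\kappa$.

If $r\le2\kappa$, the measure is $\nu_{A,T}$. Substitution in each of the four cases gives
$$
\int_1^{2T}s^{\kappa-r/2-1}ds\le3A^2.
$$
We have $H_\kappa\le1+A^{-1}\int_1^{2T}s^{(\kappa-r)/2-1}ds$. This last integral is bounded unless $\kappa=r=2$, when it equals $\log(2A^2)$. So $H_\kappa\le C$. Integrating over $y$ first,
$$
\int_{\mathbb R^r}H_\kappa^2\le C+\frac C{A^2}\iint_{[1,2T]^2}\frac{(ss')^{\kappa/2-1}}{(s+s')^{r/2}}\,ds\,ds'
\le C+\frac C{A^2}\int_1^{2T}s^{\kappa-r/2-1}ds\le C.
$$
For $v\ge1$, the density of $xe_1+\sqrt vz$ is at most $v^{-r/2}$, which completes the proof. ∎

**Lemma 3.** *Let $(X_i,Y_i)$ be independent pairs with $|X_i|,|Y_i|\le B$ and $\sum_iE(X_i^2+Y_i^2)\le U$. Suppose that $S=\sum_iEY_i>0$ and that $\vartheta=S^{-1}\sum_iEX_i$ lies in $[-M,M]$. For $\zeta>0$, with probability at least $1-4e^{-\zeta}$,*
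$$
\left|\left[\frac{\sum_iX_i}{\sum_iY_i}\right]_M-\vartheta\right|\le C\min(1,\Gamma),\qquad\Gamma=\frac{\sqrt{U\zeta}+B\zeta}S.
$$
*If $B\le C$ and $U\le C\Lambda S$ with $\Lambda\ge1$, the bound is at most $C\sqrt{\Lambda\zeta/S}$.*

*Proof.* By Bernstein's inequality [1], with the stated probability both sums are within $2S\Gamma$ of their means. If $\Gamma\le1/4$, the denominator is at least $S/2$ and the error is at most $4(1+M)\Gamma$. In any case it is at most $2M$. For the last assertion, use $\min(1,\zeta/S)\le\sqrt{\zeta/S}$. ∎

**Lemma 4.** *For $\zeta>0$, each of the following bounds holds with probability at least $1-8e^{-\zeta}$.*

*(a) If $r\ge5$, then $|\hat\Sigma_{jj}-\Sigma_{jj}|\le C\sqrt{\zeta/n_{jj}}$.*

*(b) Let $2\le r\le4$ and $\lambda\ge1$. Use the measure in the table and fixed weights with $\sum_i\pi_i\le m\lambda$ and $\sum_{i:v_{ij}\le1}\pi_i\ge m/2$. Then $|\hat\Sigma_{jj}-\Sigma_{jj}|\le C\sqrt{A_r(\lambda)\zeta/m}$.*

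*(c) If $r\ge3$ and $j<k$, then*
$$
|\hat\Sigma_{jk}-\Sigma_{jk}|\le M|\hat\Sigma_{jj}-\Sigma_{jj}|+C\sqrt{\zeta/n_{jk}}.
$$
*If $r=2$ and $V\in\mathcal V_m$, this holds with last term $C\sqrt{\zeta\log(en/m)/m}$.*

*Proof.* We apply Lemma 3, using Lemma 1 for $S$ and $\vartheta$, and Lemma 2 for $B$ and $U$. In every case $B\le C$.

(a) Here $\bar\nu(v)\ge c(1+v)^{-2}$. Hence $S\ge cn_{jj}$ and $U\le Cn_{jj}\le CS$.

(b) The measure $\nu_{A,T}$ satisfies
$$
\bar\nu(v)\ge1\ \text{ for }v\le1,\qquad\bar\nu(v)\ge cA^{-1}(1+v)^{-r/2}\ \text{ for }v\le T.\tag{7}
$$
Thus $S\ge cm$. Separating the subjects with $v_{ij}>T$ gives
$$
U\le C\sum_i\pi_i(1+v_{ij})^{-r/2}\le C(AS+m\lambda T^{-r/2})=CA(S+m)\le CAS.
$$

(c) The two ratios in (4) have targets $\vartheta_1,\vartheta_2\in[-M,M]$, with $\vartheta_1+\Sigma_{jj}\vartheta_2=\Sigma_{jk}$. Since $|\hat\Sigma_{jj}|\le M$, it suffices to bound the error of each ratio. Given $x_i$, the vectors $y_{ij}$ and $y_{ik}$ are independent, so Lemma 2 gives $U\le Cn_{jk}$.

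For $r\ge3$, we have $\bar\nu(v)\ge(1+v)^{-1}$, and so $S\ge cn_{jk}$. For $r=2$, (7) gives $S\ge cm$. Subjects with both variances at most $T$ contribute at most $CA^2S$ to $n_{jk}$, and the others contribute at most $n/T=m$. Hence $U\le CA^2S$, where $A^2=\log(en/m)$. ∎

**Lemma 5.** *Let $2\le r\le4$ and $V\in\mathcal V_m$. With probability at least $0.96$, the procedure of Section 4.2 gives $\max_j|\hat\Sigma_{jj}-\Sigma_{jj}|\le CR$.*

*Proof.* The errors are always at most $2M$, so we may assume that $m\ge C_0\log d$ for a large constant $C_0$.

Every choice in the procedure depends only on the pilot samples and on contrasts $y_{ij2}$ already inspected. These contrasts are independent of one another and of all other coordinates of the data. Hence, given this history, the vectors $y_{ij}$ with $j$ unused and $i$ outside the pilots drawn so far retain their original law. Subjects in the pilots of completed rounds have weight zero. We bound four failure probabilities by $0.01$ each.

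*The total weight.* At the start of round $t$, put $q_{ij}=(1+v_{ij}/s_t)^{-1/2}$, which is the mean of $\xi_{ij}$. Let $Z_j=\sum_i\pi_i^tq_{ij}$ and $N=m\lambda_{t+1}=ms_t^{19}$. For unused $j$, both $\hat Z_j$ and $\sum_i\pi_i^t\xi_{ij}$ are sums of conditionally independent terms in $[0,s_t]$, with mean $Z_j$. By Chernoff's bound [1], each of the implications
$$
Z_j\ge\frac N2\Rightarrow\hat Z_j>\frac N4,\qquad
Z_j\le\frac N8\Rightarrow\hat Z_j\le\frac N4,\qquad
Z_j\le\frac N2\Rightarrow\sum_i\pi_i^t\xi_{ij}\le N
$$
fails with probability at most $e^{-N/(24s_t)}\le e^{-m/24}/s_t$. By (6), all of them hold, in all rounds, with probability at least $0.99$.

On this event, a variable chosen in step 3 has $Z_j<N/2$. Induction then gives
$$
\sum_i\pi_i^t\le m\lambda_t\quad\text{for all }t\le\tau.\tag{8}
$$
If $\tau<K$, then also $Z_j>ms_\tau^{19}/8$ in round $\tau$ for every unused $j$.

*The reliable weight.* Fix $m$ reliable subjects. In round $t$, the pilot removes expected weight at most $m/s_t$ from them. The chosen variable is selected without inspecting its contrasts outside the pilots. Since $1-q_{ij}\le1/(2s_t)$ for a reliable subject, multiplication by $\xi_{ij}$ removes expected weight at most $m/(2s_t)$. By (6) and Markov's inequality, these subjects keep total weight at least $m/2$ throughout, with probability at least $0.99$.

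*The used variables.* On the two preceding events, the weights in step 3 meet the conditions of Lemma 4(b) with $\lambda=\lambda_t$. Those conditions are determined by the history before step 3, so we may apply the lemma conditionally whenever they hold. Take $\zeta=t+8$. The failure probabilities sum to less than $0.01$, and the error in round $t$ is at most $C\sqrt{A_r(\lambda_t)(t+8)/m}$.

For $t<K$, we have $\log\lambda_t=(19/20)^t\log\lambda_0\ge1$, and hence $\log\lambda_0-\log\lambda_t\ge t/19$. The first relation for $r=4$, and the second for $r=2,3$, give $A_r(\lambda_t)\le Ce^{-ct}A_r(\lambda_0)$. All these errors are therefore at most $C\sqrt{A_r(n/m)/m}$.

*The unused variables.* Define $q_{ij}$ and $Z_j$ as above also for $t=K$. If $\tau=K$, the reliable weight gives $Z_j\ge m/(2\sqrt2)$, while $s_K<s_*$. So on the first two events, whatever the value of $\tau$, (8) shows that every unused $j$ satisfies
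$$
Z_j\ge c_1ms_t^{19},\qquad\sum_i\pi_i^t\le ms_t^{20}\tag{9}
$$
at $t=\tau$, for an absolute constant $c_1>0$.

Now take any $t\le K$ that is reached, and condition on the history at its start. Let $j$ be unused and satisfy (9). Consider (3) with weights $\pi^t$ and $\nu=\delta_{s_t}$, whether or not the procedure stops at $t$. Lemma 1, the inequality $r+4\le8$ and Jensen's inequality give
$$
S\ge c\sum_i\pi_i^tq_{ij}^8\ge\frac{cZ_j^8}{(\sum_i\pi_i^t)^7}\ge cms_t^{12}.
$$
Since $H_2\le s_t$, we may take $B=Cs_t$ and $U=Cms_t^{22}$. Lemma 3 with $\zeta=9s_t\log d$ bounds the error by $C\sqrt{\log d/m}$. By (6), the failure probabilities over all $j$ and $t$ sum to at most $4d\sum_{t\le K}d^{-9s_t}\le8d^{-8}<0.01$. This covers $t=\tau$. ∎

**Proof of Theorem 3(b).** The claim is trivial if $\psi(V)=1$. Otherwise, apply Lemma 4(a) or 4(c) to the pair of rank $h$, with
$$
\zeta=12\,\psi(V)^2n_{(h)}\ge12\log(1+h).
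$$
The failure probabilities sum to at most $8\sum_{h\ge1}(1+h)^{-12}<0.01$. Outside this event $\|\hat\Sigma-\Sigma\|_{\max}\le C\psi(V)$, and (5) applies. ∎

**Proof of Theorem 2.** Every $V\in\mathcal V_m$ has $n_{jk}\ge m/4$, so
$$
\psi(V)\le\min\{1,\sqrt{8\log d/m}\}.\tag{10}
$$
For $r\ge5$, the result follows from Theorem 3(b). For $r\le4$, combine Lemma 5, Lemma 4(c) with $\zeta=9\log d$ for all pairs, and (5). The total failure probability is below $0.05$, and the error never exceeds $2M$. This proves the claim for $r=3,4$.

For $r=2$ there is the additional term $C\sqrt{\log(e\lambda)\log d/m}$, where $\lambda=n/m$. If $\lambda\ge\log^4d$, then $\log(e\lambda)\log d\le\lambda^{1/4}\log(e\lambda)\le C\lambda^{1/3}$. Otherwise $\log(e\lambda)\le1+4\log\log d$. ∎

### 6.2 Proofs of the Lower Bounds

We begin with a standard argument of Fano type for known variances.

**Lemma 6.** *Fix $V$ and $h\ge1$ distinct pairs $j\le k$ with $n_{jk}\le N$. Put $\Delta=\frac12\min\{1,\sqrt{\log(1+h)/N}\}$. Consider $\Sigma=I$ and the $h$ symmetric matrices obtained from $I$ by increasing $\Sigma_{jk}$ by $\Delta$ for one of these pairs. Their inverses lie in $\mathcal G$ and are at least $\Delta/2$ apart in $\|\cdot\|_{\max}$. No procedure identifies the true matrix with probability at least $0.9$ in all $h+1$ cases.*

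*Proof.* The affected entry of the inverse is $-\Delta/(1-\Delta^2)$ if $j\ne k$, and $1/(1+\Delta)$ if $j=k$. All absolute row sums are at most $2$. This gives the membership and the separation.

The contrasts have the same law in all cases. So the Kullback–Leibler divergence of an alternative from the case $\Sigma=I$ is
$$
-\frac12\sum_i\log\Big(1-\frac{\Delta^2}{(1+v_{ij})(1+v_{ik})}\Big)
\quad\text{or}\quad
\frac12\sum_i\Big\{\frac\Delta{1+v_{ij}}-\log\Big(1+\frac\Delta{1+v_{ij}}\Big)\Big\},
$$
according as $j\neq k$ or $j=k$. Both are at most $\Delta^2n_{jk}\le\frac14\log(1+h)$.

Suppose that a procedure succeeds in all cases. Then some alternative is selected with probability at most $0.1/h$ under $\Sigma=I$, and at least $0.9$ under its own law. By data processing, its divergence is at least $0.9\log(10h)-\log2\ge0.9\log(1+h)$, a contradiction. ∎

The next lemma measures how much the subjects at each scale are masked by noisier ones.

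**Lemma 7.** *Let $(\mu_k)_{k\ge0}$ be a finitely supported probability vector. For $\theta\in[0,1]$, let $\phi_k$ be the density of $N_r(0,2^kI+\theta e_1e_1^T)$, and put $F_\theta=\sum_k\mu_k\phi_k$. With $\beta_k=\mu_k2^{-kr/2}$ and $\bar\beta_k=\sum_{l\ge k}\beta_l$,*
$$
\mathcal I(\theta):=\int\frac{(\partial_\theta F_\theta)^2}{F_\theta}\le C\sum_{k:\mu_k>0}2^{k(r/2-2)}\frac{\beta_k^2}{\bar\beta_k}.
$$

*Proof.* Put $G_k=\phi_k/\phi_k(0)$. These functions increase with $k$ and satisfy $G_k(y)\le\exp(-|y|^2/2^{k+2})$. Also, $\phi_k(0)$ has order $2^{-kr/2}$. Therefore
$$
F_\theta\ge c\bar\beta_kG_k,\qquad|\mu_k\partial_\theta\phi_k|\le C\beta_k2^{-k}(1+2^{-k}|y|^2)G_k.
$$
For $k\le l$ in the support, use $F_\theta\ge c(\bar\beta_k\bar\beta_lG_kG_l)^{1/2}$ and $G_l\le1$ to get
$$
\int\frac{|\mu_k\partial_\theta\phi_k|\,|\mu_l\partial_\theta\phi_l|}{F_\theta}
\le\frac{C\beta_k\beta_l2^{-k-l}}{(\bar\beta_k\bar\beta_l)^{1/2}}\int(1+2^{-k}|y|^2)^2G_k^{1/2}\,dy.
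$$
The last integral is at most $C2^{kr/2}$. Put $\rho_k=2^{k(r/4-1)}\beta_k\bar\beta_k^{-1/2}$. The right side is then at most $C\rho_k\rho_l2^{-(l-k)r/4}$. Summing over $k$ and $l$, with $2\rho_k\rho_l\le\rho_k^2+\rho_l^2$, gives $\mathcal I(\theta)\le C\sum_k\rho_k^2$. ∎

**Lemma 8.** *Let $2\le r\le4$ and $n/m\ge640$. There is a vector $(\mu_k)$ as in Lemma 7 with $\mu_0=40m/n$ and $n\,\mathcal I(\theta)\le Cm/A_r(n/m)$ for all $\theta\in[0,1]$.*

*Proof.* Write $\eta=\mu_0\le1/16$. Since $\bar\beta_k\ge\beta_k$, the $k$th term in Lemma 7 is always at most $4^{-k}$.

For $r=2,3$, let $J$ be the least integer with $2^J\ge\eta^{-4/(r+4)}$, and put $\mu_J=1-\eta$. Then
$$
\mathcal I(\theta)\le C(\eta^22^{Jr/2}+4^{-J})\le C\eta^{8/(r+4)}=C\eta/A_r(1/\eta),
$$
which gives the claim.

For $r=4$, let $J=\lfloor\log_4\{1/(4\eta)\}\rfloor\ge1$, and put
$$
\mu_k=\eta J^{-3/2}(J+1-k)4^k,\qquad1\le k\le J.
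$$
Together with $\mu_0$, these masses total at most $\eta+2\eta4^J<1$. Place the remaining mass at an index $k>J$ so large that $4^{-k}\le\eta J^{-1/2}$. For $1\le k\le J$,
$$
\beta_k=\eta J^{-3/2}(J+1-k),\qquad\bar\beta_k\ge\tfrac12\eta J^{-3/2}(J+1-k)^2.
$$
Each of these $J$ terms in Lemma 7 is thus at most $2\eta J^{-3/2}$. The term with $k=0$ is at most $\eta^2/\bar\beta_1\le2\eta J^{-1/2}$. Hence $\mathcal I(\theta)\le C\eta J^{-1/2}$, and $J\ge c\log(en/m)$ gives the claim. ∎

**Proof of Theorem 1.** It suffices to prove both assertions with $R$ replaced by each of $\min\{1,\sqrt{\log d/m}\}$ and $\min\{1,\sqrt{A_r(n/m)/m}\}$.

For the first quantity, let $m$ rows of $V$ be zero and let all other entries equal $n$. Then $n_{jk}\le2m$. Apply Lemma 6 to all $d(d-1)/2\ge d$ pairs $j<k$. The resulting graphs are distinct, and each has at most one edge, of strength at least $\Delta$. An estimator with error below $\Delta/4$, or a correct graph estimate, would identify the true matrix. This proves both assertions.

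For the second quantity, let $\theta\in[1/2,1]$, and let $\Omega(\theta)$ agree with the identity outside the leading block
$$
\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&0\\-\frac12&0&1\end{pmatrix}
+\Big(\frac1\theta-1\Big)
\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&\frac14&\frac14\\-\frac12&\frac14&\frac14\end{pmatrix}.
$$
Under this model, $x_{i2}$ and $x_{i3}$ have variances $3/2$ and covariance $1/2$ for every $\theta$. The residual $x_{i1}-(x_{i2}+x_{i3})/2$ is $N(0,\theta)$ and independent of the other variables. The absolute row sums are at most $4$ and the variances are at most $2$, so $\Omega(\theta)\in\mathcal G$.

The graph of $\Omega(1)$ has the edges $\{1,2\}$ and $\{1,3\}$. For $0<\Delta\le1/2$, the graph of $\Omega(1-\Delta)$ also has the edge $\{2,3\}$. All edges have strength at least $\Delta/4$. An estimator with error below $\Delta/8$, or a correct graph estimate, therefore distinguishes $\theta=1$ from $\theta=1-\Delta$. We take $v_{ij}=0$ for $j\ge2$.

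If $r=1$, the choices $(\theta,v_{i1})=(1,0)$ and $(1/2,1/2)$ give the same law, which proves the claim. If $r\ge5$, or if $2\le r\le4$ and $n/m<640$, then $A_r(n/m)\le C$ and the first part of the proof suffices.

In the remaining case, draw the $v_{i1}$ independently, equal to $2^k$ with the probabilities $\mu_k$ of Lemma 8. The number of reliable subjects is binomial with mean $40m$. By Chernoff's bound, $V\in\mathcal V_m$ with probability at least $1-e^{-5}>0.99$.

Under this prior, the data are equivalent to the variables $x_{ij}$, $j\ge2$, whose law does not involve $\theta$, together with the vectors
$$
y_{i1}-\tfrac12(x_{i2}+x_{i3})e_1,\qquad i=1,\ldots,n.
$$
These vectors are independent of those variables and of each other, and each has density $F_\theta$. The squared total variation distance between the two laws of the data is therefore at most
$$
n\int\big(\sqrt{F_1}-\sqrt{F_{1-\Delta}}\big)^2\le\frac{n\Delta^2}4\sup_\theta\mathcal I(\theta)\le\frac{C\Delta^2m}{A_r(n/m)}.
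$$
Take $\Delta=c\min\{1,\sqrt{A_r(n/m)/m}\}$, with $c$ small enough that the distance is at most $1/2$. A test that is correct with probability $0.9$ throughout $\mathcal V_m$ would be correct with probability at least $0.89$ under each of the two laws. That requires a distance of at least $0.78$, a contradiction. ∎

**Proof of Theorem 3(a) and (c).** For the lower bound in (a), choose $h$ attaining the maximum in $\psi(V)$, and apply Lemma 6 to the $h$ pairs with smallest $n_{jk}$. For the upper bound, note that when $V$ is known one can append simulated $N(0,v_{ij})$ contrasts until each $y_{ij}$ has at least five coordinates. Part (b) then applies.

For (c), take $d=3$ and $m=\lceil\sqrt n\rceil$. By (10), an estimator with the property in (b) would keep $\sqrt m\,\varepsilon(\mathcal V_m)$ bounded. For $r\le4$, Theorem 1 shows that this quantity tends to infinity. ∎
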